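# Neural Networks as Lipschitz Finite-State Machines: Exact Exponents for Gain and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The states of a deterministic finite automaton (DFA) can be compressed into a few real coordinates. We determine what it costs to run the automaton in those coordinates. Consider $n$ states, a fixed alphabet of $k\ge2$ symbols and a fixed dimension $d$. If each Myhill–Nerode class is represented by one vector, the optimal worst-case Lipschitz constant of the transitions is $n^{(1-1/k)/d+o(1)}$, however much precision is available. If a class may use many vectors, every Lipschitz constant $L>1$ is achievable, even on a line. The optimal worst-case precision is then

$$\left(\frac1d+\frac{\log k}{d^2\log L}+o(1)\right)\log n$$

bits per coordinate. The upper bound uses a single repeated ReLU module, and the lower bound allows arbitrary, different maps at every depth. In particular, the packing bound of $\log n$ bits in total has the wrong leading constant for every fixed $L$.

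## 1 Introduction

Dhayalkar [11] simulates a DFA by a feedforward network with one transition module per input symbol. Theorem 2 and Corollary 2.1 of that paper give each Myhill–Nerode class its own vector and compress these vectors to $O(\log n)$ dimensions. The compression is applied at the output, after the transitions have been computed on one-hot vectors.

We ask how far compression can go when the transitions themselves act on the compressed vectors. Dimension alone is no obstacle, since $n$ points fit on a line. The obstacle is sensitivity: a transition may have to send nearby points far apart. We measure this by the Lipschitz constant of a module, which we call its *gain*. It bounds how much one step can amplify a perturbation or a gradient.

Our contributions are as follows.

- With one vector per class, the optimal gain is $n^{(1-1/k)/d+o(1)}$. Polylogarithmic gain therefore allows the dimension in [11] to be reduced by a factor of order $\log\log n$, and no further.
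- With many vectors per class, every DFA can be run in any dimension at any gain $L>1$, using $O(\log n)$ bits of precision on inputs of all lengths.
- We prove a lower bound on precision that matches this construction, including its leading constant.
- We show that gain $L$ requires $n^{1+\log k/(d\log L)+o(1)}$ distinct hidden vectors in the worst case. A network of bounded gain must therefore implement an automaton polynomially larger than the minimal one.

## 2 Related Work

**Size of Neural Automata:** Alon, Dewdney and Ott [1] and Indyk [15] bound the number of threshold neurons needed to simulate an automaton. Svete and Cotterell [18] treat probabilistic automata. These results count neurons and do not constrain gain. Casey [7] shows that a robust recurrent recognizer divides its state space into regions corresponding to the states of the minimal DFA. Our Corollary 3.1 determines how many points these regions need at bounded gain.

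**Dimension and Precision:** A hidden state with $d$ coordinates of $p$ bits must satisfy $dp\ge\log n$; see Bhattamishra et al. [5]. Chung, Choi and Kim [10] use the geometric form of this fact, that $n$ states in a bounded region have separation $O(n^{-1/d})$. This packing bound is the strongest earlier bound we know for our setting. It does not use the transitions. Theorem 3 improves it by a polynomial factor, and Theorem 2 shows that the new exponent is optimal.

**Stability and Memory:** Bengio, Simard and Frasconi [4] identified a tension between robust storage and gradient propagation. Miller and Hardt [16] show that contractive recurrent networks are approximated by networks that see only a bounded window. We quantify what becomes possible when the gain exceeds one.

**Borrowed Techniques:** Storing symbols at separated scales follows Siegelmann and Sontag [17]. Recovering a state from recent inputs and observations is the idea behind delay embeddings [19] and networks for finite-memory machines [14]. Our lower bounds use randomly shifted grids [3], logarithmic gap costs of orderings [9], and maximal disjoint families in the manner of Erdős and Tetali [12]. The exponent $1-1/k$ parallels the one for spanning paths of low crossing number [8].

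**Summary:** Earlier work bounds size, bounds precision without reference to the dynamics, or treats contractive maps. To our knowledge, the exponents relating gain, dimension and precision are new.

## 3 Theoretical Framework

### 3.1 Preliminaries: Automata, Gain and Margin

Let $\mathcal A=(Q,\Sigma,\delta,q_0,F)$ be a DFA over $\Sigma=\{0,\dots,k-1\}$, where $k\ge2$. Write $\hat\delta(x)$ for the state reached on $x$. Norms are Euclidean, logarithms are binary, and $[N]=\{1,\dots,N\}$. Unless stated otherwise, $k,d,L$ are fixed and $n$ is large.

An **unrolled network** of dimension $d$ consists of an initial vector $f(\varepsilon)$ and maps $G_{t,a}:\mathbb R^d\to\mathbb R^d$. Its hidden vectors are defined by

$$f(xa)=G_{|x|,a}(f(x)).$$

It has **gain** at most $L$ if every $G_{t,a}$ is $L$-Lipschitz. It is **tied** if the maps do not depend on $t$.

The network recognizes $\mathcal A$ with **margin** $\gamma$ up to depth $T$ if, for every $t\le T$:

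- $f(x)\in[0,1]^d$ for all $x\in\Sigma^t$;
- $\|f(x)-f(y)\|\ge\gamma$ whenever $x\in\Sigma^t$ is accepted and $y\in\Sigma^t$ is rejected.

We call $\log(1/\gamma)$ the **precision**.

A **state embedding** is an injection $\varphi:Q\to\mathbb R^d$. Its gain is

$$\max_{a\in\Sigma,\ q\ne q'}\frac{\|\varphi(\delta(q,a))-\varphi(\delta(q',a))\|}{\|\varphi(q)-\varphi(q')\|}.$$

Suppose that $\mathcal A$ is minimal and a tied network satisfies $f(x)=f(y)$ exactly when $x,y$ are Myhill–Nerode equivalent. Then $f=\varphi\circ\hat\delta$ for a state embedding whose gain is at most that of the network.

Our constructions specify $L$-Lipschitz maps on finite subsets of $[0,1]^d$. By Brehm's theorem [6], each such map extends to a piecewise linear $L$-Lipschitz map from the cube to $\mathbb R^d$. Clamping inputs and outputs to the cube preserves this constant. Every continuous piecewise linear map with finitely many pieces is computed by a ReLU network [2]. Given a one-hot symbol $u$, the module $\sum_a\mathrm{ReLU}(G_a(h)+(u_a-1)\mathbf 1)$ then applies the right map. All our upper bounds therefore hold for ReLU networks.

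### 3.2 Theorem 1: Optimal Gain of Myhill–Nerode Embeddings

1. *Every DFA with at most $n$ states has a state embedding in $\mathbb R^d$ of gain at most $n^{(1-1/k)/d+o(1)}$.*
2. *There is a minimal $n$-state DFA such that, for every $d\le\log n$, every state embedding in $\mathbb R^d$ has gain at least $n^{(1-1/k)/d}/\log^{14}n$.*

(Proof in Appendix A.1.)

Placing the states arbitrarily on a grid gives gain $O(n^{1/d})$. For a binary alphabet, the optimum is essentially the square root of this. The lower bound makes no assumption on separation, so additional precision cannot help.

### 3.3 Corollary 1.1: Limit of State Compression

*The worst-case dimension needed for a state embedding of polylogarithmic gain is $\Theta(\log n/\log\log n)$.* (Proof in Appendix A.2.)

Thus the logarithmic dimension in [11] is nearly optimal once the transitions must have moderate gain.

### 3.4 Lemma 1: Registers at Separated Scales

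*Let $g\ge2$. Let registers $y_1,\dots,y_M$ range over subsets of $\mathbb R^d$ of diameters at most $W_1,\dots,W_M$, where $W_j\ge1$. Choose positive weights with $s_j\ge2gW_{j+1}s_{j+1}$, and put $E(y)=\sum_js_jy_j$. Suppose that $y,y'$ first differ in register $j$ and that $\|y_j-y'_j\|\ge1$. Then*

$$(1-1/g)\Delta\le\|E(y)-E(y')\|\le(1+1/g)\Delta,\qquad \Delta=s_j\|y_j-y_j'\|.$$

(Proof in Appendix A.3.)

We call $\Delta$ the *leading difference*. Both constructions bound the gain by following it through one transition.

### 3.5 Theorem 2: Simulation at Every Gain Above One

*Fix $L>1$ and put*

$$\alpha=\frac{\log k}{d\log L},\qquad \kappa=\frac{1+\alpha}{d}.$$

*Every DFA with at most $n$ states has a tied network of dimension $d$ and gain at most $L$ in which $f(x)$ determines $\hat\delta(x)$ for all $x\in\Sigma^*$. Its hidden vectors lie in $[0,1]^d$, and distinct hidden vectors are at distance at least $n^{-\kappa-o(1)}$.* (Proof in Appendix A.4.)

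The network stores a window of recent inputs, together with short labels of the states visited during that window. Each label enters at a fine scale, grows by a factor just below $L$ per step, and is eventually discarded. The labels take about $\log n$ bits, and the inputs take about $\alpha\log n$ bits.

### 3.6 Lemma 2: Recent Labels Almost Determine the State

*Consider a DFA with at most $n$ states over an alphabet $\Gamma$. Let $h\le H$ and $r$ be positive integers and $Z$ a finite set, with $|Z|^h\ge2n$ and $2^r>2nH|\Gamma|^h$. There are maps $\ell_j:Q\to Z$, indexed modulo $H$, with the following property. For every $j$, $w\in\Gamma^h$ and $z\in Z^h$, the runs $p_0,\dots,p_h$ on $w$ that satisfy $\ell_{j+i}(p_i)=z_i$ for all $i\in[h]$ have fewer than $r$ distinct final states.* (Proof in Appendix A.5.)

The lemma applies to every automaton. A short index resolves the remaining ambiguity.

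### 3.7 Theorem 3: Matching Lower Bound on Precision

*Fix $L>1$. There are a constant $C=C(k,d,L)$ and DFAs $\mathcal A_n$ with at most $n$ states such that the following holds. If a network of dimension $d$ and gain at most $L$, tied or not, recognizes $\mathcal A_n$ with margin $\gamma$ up to depth $C\log^2n$, then*

$$\gamma\le n^{-\kappa+o(1)}.$$

(Proof in Appendix A.6.)

The network need only separate accepted from rejected strings of equal length. Even so, it cannot avoid the cost of the input window in Theorem 2. The proof finds many tight clusters of states and follows them along all words of a suitable length. Bounded gain keeps each image small, while the next lemma prevents the images from sharing much space.

### 3.8 Lemma 3: Random Transitions Spread Clusters

Call an indexed family of subsets of $[N]$ **$(D,\tau)$-spread** if, for every $B\subseteq[N]$ with $|B|\le N/D$, at most $D|B|$ members have $\tau$ or more points in $B$. Members are counted with multiplicity.

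*Fix an integer $h\ge1$ and $\eta>0$. Let $\Gamma$ have size $K$, where $N^\eta\le K\le N$. Put*

$$g=\lceil\log^2N\rceil,\qquad r=2^{h+2}g,\qquad D=g^{h+1},\qquad M=\lfloor N/(rD)\rfloor .$$

*Choose independent uniform permutations $\sigma_{j,u}$ of $[N]$ for $j\in[h]$ and $u\in\Gamma$. For $w=u_1\cdots u_h$, write $\sigma_w=\sigma_{h,u_h}\circ\dots\circ\sigma_{1,u_1}$. With probability $1-o(1)$, for every choice of pairwise disjoint $r$-sets $C_1,\dots,C_M$, the family $(\sigma_w(C_i))_{i,w}$ has a $(D,r/2)$-spread subfamily of size at least $MK^h/2$.* (Proof in Appendix A.7.)

The conclusion must cover all choices of clusters because the network is chosen after the automaton.

### 3.9 Corollary 3.1: Boundary of Bounded-Gain Simulation

1. *Fix $c>1/d$ and put $L^*=k^{1/(d(cd-1))}$. If $L>L^*$, then for large $n$ every DFA with at most $n$ states is recognized at all depths with gain at most $L$ and margin $n^{-c}$. If $L<L^*$, this fails for all large $n$.*
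2. *Fix $L>1$. A network of gain at most $L$ that recognizes $\mathcal A_n$ at all depths with any fixed positive margin has at least $n^{1+\alpha-o(1)}$ distinct hidden vectors at some depth. For every DFA with at most $n$ states, $n^{1+\alpha+o(1)}$ vectors suffice in total.*

(Proof in Appendix A.8.)

Since $L^*>1$ for every $c$, gain one cannot guarantee any inverse-polynomial margin in fixed dimension.

## 4 Numerical Illustration

The table evaluates the proved exponents for $k=2$. The last three columns give $\kappa$, the leading coefficient of $\log n$ in the precision. No networks were trained.

| $d$ | Gain with one vector per class | $L=1.01$ | $L=1.1$ | $L=2$ |
|---|---|---|---|---|
| 1 | $n^{1/2+o(1)}$ | 70.66 | 8.27 | 2.00 |
| 2 | $n^{1/4+o(1)}$ | 17.92 | 2.32 | 0.75 |
| 4 | $n^{1/8+o(1)}$ | 4.60 | 0.70 | 0.31 |

On a line, for example, gain 2 costs asymptotically twice the number of bits needed to name a state.

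## 5 Conclusion

In fixed dimension, representing each Myhill–Nerode class by one vector can force polynomial gain. Any gain above one becomes possible when the hidden vector also records recent history. We determined the optimal exponent in both settings, and showed that the resulting overhead in precision and in hidden vectors is unavoidable.

## 6 Limitations

The bounds are asymptotic and concern worst-case automata, which we obtain probabilistically. Theorems 2 and 3 assume fixed dimension. Gain refers to a whole transition module, whose internal width and individual weight matrices are unrestricted. We do not address whether training finds these representations.

## A Appendix

### A.1 Proof of Theorem 1: Optimal Gain of Myhill–Nerode Embeddings

#### Part 1. Upper Bound

**Assigning Digits:** Put $m=\lceil\sqrt{\log n}\,\rceil$ and $B=\lceil n^{1/m}\rceil$. We define digits $w_j:Q\to[jB]$ for $j\in[m]$. A *$j$-cell* is a class of states that agree on $w_1,\dots,w_j$. We maintain that every $j$-cell has at most $B^{m-j}$ states, so that the $m$ digits identify the state.

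Define $w_1$ by cutting $Q$ into at most $B$ pieces of size at most $B^{m-1}$. For $j\ge2$, write $j=k(i-1)+a+2$ with $a\in\Sigma$ and $1\le i<j$. Within each $(j-1)$-cell, group the states by the value of $w_i(\delta(q,a))$. Cut each group into pieces of size $B^{m-j}$, leaving at most one smaller piece. The cell has at most $B$ full pieces and $iB$ smaller ones. Number these at most $jB$ pieces, and let $w_j(q)$ be the number of the piece containing $q$.

If $q,q'$ agree on their first $ki+1$ digits, their successors under any common symbol agree on digit $i$. Hence, if $q,q'$ first differ at digit $j$ and their successors first differ at digit $i$, then $i\ge(j-1)/k$.

**Embedding:** Identify $[mB]$ with a subset of $\mathbb Z^d$ of diameter at most $W=\sqrt d\,\lceil(mB)^{1/d}\rceil$. Put $R=4W$ and $\varphi(q)=\sum_jR^{-j}w_j(q)$. By Lemma 1 with $g=2$, the two states are at distance at least $R^{-j}/2$. Their successors are at distance at most $\frac32WR^{-i}\le R^{1-i}/2$. The gain is therefore at most $R^{(1-1/k)m+2}$. Since $R=n^{o(1)}$ and $R^m=n^{1/d+o(1)}$, Part 1 follows.

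#### Part 2. Lower Bound

In this part, implicit constants depend only on $k$.

**The Automaton:** Let the symbols act by independent uniform permutations $\sigma_a$ of an $n$-set $Q$. For an ordering $\pi=(p_1,\dots,p_n)$ of $Q$, let $\operatorname{pos}$ denote position in $\pi$, and set

$$P_\pi(\sigma)=\prod_{i=2}^n|\operatorname{pos}(\sigma p_i)-\operatorname{pos}(\sigma p_{i-1})|.$$

A permutation is determined by its first value and its signed gaps. Thus $\sum_\sigma1/P_\pi(\sigma)\le n(2H_n)^n$, where $H_n$ is the harmonic number. Put $X=n^{1-1/k}/\log^2n$. At most $n(2H_nX)^n$ permutations have $P_\pi(\sigma)\le X^n$. The probability that some ordering satisfies this inequality for all $k$ symbols is at most

$$n!\left(\frac{n(2H_nX)^n}{n!}\right)^k\le n^k\left(\frac{2eH_n}{\log^2n}\right)^{kn}=o(1).$$

By [13], for most choices of $k\ge2$ permutations, every point is carried to every other point by a product of $O(\log n)$ of them. Fix permutations with this property that also satisfy

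$$\max_aP_\pi(\sigma_a)>X^n\quad\text{for every ordering }\pi.\tag{1}$$

Choose any initial state and a single accepting state. The DFA is minimal: all states are reachable, and a word taking $q$ to the accepting state takes no other state there.

**Local Scales:** Identify the states with their images under an embedding of gain $L$. The transitions permute a finite set, so $L\ge1$. We may assume $L\le n$. Put $r=\lceil\log^3n\rceil$. Let $\rho(q)$ be the least radius of a closed ball about $q$ containing at least $r+1$ states. As $\sigma_a$ is injective,

$$\rho(\sigma_aq)\le L\rho(q).$$

Consequently $\max\rho/\min\rho\le n^{O(\log n)}$. Round $r\rho(q)$ and $r^2L\rho(q)$ up to integer powers of two, and call the results $s(q)$ and $t(q)$. Each of $s,t$ takes at most $S=O(\log^2n)$ values.

**An Ordering from the Geometry:** Take nested dyadic grids, with a common uniform random shift modulo the largest side needed. Order the states so that every dyadic cube holds an interval of the ordering $\pi$. Call $q$ *good* if:

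1. the ball of radius $\rho(q)$ about $q$ lies in one cube of side $s(q)$;
2. for each $a$, the ball of radius $L\sqrt d\,s(q)$ about $\sigma_aq$ lies in one cube of side $t(q)$;
3. $q$ is not the first state in its cube of side $s(q)$.

A grid of side $s$ cuts a ball of radius $\rho$ with probability at most $2d\rho/s$. Hence, for some shift, only $O(nd^{3/2}/r)$ states violate condition 1 or 2. Fix that shift. A state that satisfies condition 1 but violates condition 3 is first in a cube with more than $r$ states. There are at most $n/r$ such cubes of each side, so there are at most $Sn/r$ such states. In total, $O(n/\log n)$ states are not good.

Fix $a$. Let $\nu(q)\ge1$ count the states in the cube of side $t(q)$ containing $\sigma_aq$. If $q$ is good, its predecessor in $\pi$ is within distance $\sqrt d\,s(q)$ of it. Both images then lie in that cube, and their positions differ by at most $\nu(q)$. Bounding all other gaps by $n$ gives

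$$P_\pi(\sigma_a)\le2^{O(n)}\prod_q\nu(q).\tag{2}$$

**Packing:** The open balls with centers $q$ and radii $\rho(q)/2$ cover each point at most $r$ times. Indeed, if $r+1$ of them met, the center with largest $\rho$ would have the other $r$ centers at distance less than its $\rho$, a contradiction.

Fix a cube of side $t$, and consider the states $q$ with $t(q)=t$ and $\sigma_aq$ in this cube. Since $\rho(\sigma_aq)\le t$, the balls about their images lie in a cube of side $2t$. A ball of radius $\rho/2$ has volume at least $(\rho/\sqrt d)^d$. So the sum of $(\rho(\sigma_aq)/t)^d$ over these states is at most $r(2\sqrt d)^d$. Multiply by the number of states in the cube, and sum over cubes and sides:

$$\sum_q\nu(q)\left(\frac{\rho(\sigma_aq)}{t(q)}\right)^d\le nSr(2\sqrt d)^d.$$

We have $t(q)\le2r^2L\rho(q)$ and $\prod_q\rho(\sigma_aq)=\prod_q\rho(q)$. The arithmetic–geometric mean inequality now gives

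$$\prod_q\nu(q)\le\left(Sr\,(4\sqrt d\,r^2L)^d\right)^n.$$

This holds for every $a$. Combining it with (1) and (2),

$$n^{1-1/k}\le O(\log^7n)\,(4\sqrt d\,r^2L)^d.$$

Since $\sqrt d\,r^2=O(\log^{6.5}n)$, taking $d$-th roots proves Part 2. ∎

### A.2 Proof of Corollary 1.1: Limit of State Compression

If $d\le\log n$ and the automaton of Theorem 1(2) has an embedding of polylogarithmic gain, then $(\log n)/d=O(\log\log n)$. Conversely, take $d=\lceil\log n/\log\log n\rceil$. Any injection of $Q$ into $\{1,\dots,\lceil\log n\rceil\}^d$ has gain at most $\sqrt d\log n$. ∎

### A.3 Proof of Lemma 1: Registers at Separated Scales

We have $W_{l+1}s_{l+1}\le s_l/(2g)\le W_ls_l/4$. The registers after $j$ therefore contribute at most

$$\sum_{l>j}W_ls_l\le2W_{j+1}s_{j+1}\le s_j/g\le\Delta/g$$

to the difference. Apply the triangle inequality. ∎

### A.4 Proof of Theorem 2: Simulation at Every Gain Above One

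**Parameters:** Let $b$ be the power of two in $[\sqrt{\log n},2\sqrt{\log n})$. Put

$$\lambda=L\frac{b-1}{b+1},\qquad r=\lceil\log^2n\rceil,\qquad m=\left\lfloor\frac{\lambda^b}{4b^2r\sqrt d}\right\rfloor,\qquad h=\left\lceil\frac{\log 2n}{d\log m}\right\rceil.$$

For large $n$ we have $\lambda>1$ and $\log m=(1+o(1))b\log L$. Hence

$$hb=(1+o(1))\frac{\log n}{d\log L}.\tag{3}$$

Let $Z=\{0,\dots,m-1\}^d$ and $W=m\sqrt d$, so that

$$4b^2rW\le\lambda^b.\tag{4}$$

Let $H$ be the power of two in $[h,2h)$. Apply Lemma 2 to the DFA reading blocks from $\Gamma=\Sigma^b$. Its hypotheses hold because $|Z|^h\ge2n$ and $\log(2nHk^{bh})=O(\log n)<r$.

**Configurations:** Write an input as $x=u_1\cdots u_jv$, with $u_l\in\Sigma^b$ and $|v|=i<b$. Let $q_l$ be the state after $l$ blocks, and put $z_l=\ell_l(q_l)$ for $l\ge1$. For $l\le0$, use the dummy values $u_l=0^b$ and $z_l=0$. The *configuration* of $x$ consists of the following registers, in this order.

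1. **Clock:** the bits of $|x|\bmod bH$, least significant first.
2. **Inputs:** $v,u_j,u_{j-1},\dots,u_{j-h+1}$.
3. **Labels:** $z_{j-h+1},\dots,z_j$.
4. **Index:** the position of $q_j$ in a fixed list of all states that occur as $q_j$ with the same $j\bmod H$, the same $h$ stored blocks and the same $h$ stored labels.

Inputs with $j\ge h$ contribute fewer than $r$ states to such a list, by Lemma 2. Inputs with $j<h$ contribute at most one, since $j\bmod H$ then determines $j$ and all their complete blocks are stored. So the index lies in $\{0,\dots,r-1\}$.

The configuration determines $q_j$ and $v$, and hence $\hat\delta(x)$. Together with the next symbol, it determines the next configuration.

**Encoding:** Place clock bits and the index on the first coordinate axis. Encode a word $v=v_0v_1\cdots$ of length at most $b$ by

$$\psi(v)=\sum_lv_l\,k^{\lfloor l/d\rfloor}\mathbf e_{1+(l\bmod d)}.$$

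This map is injective on words of each length, and its range has diameter at most $V=\sqrt d\,k^{\lceil b/d\rceil}$. For words of equal length, $\psi(va)-\psi(v'a)=\psi(v)-\psi(v')$.

Assign weights as follows.

- The index has weight $\lambda^i$.
- The label $z_{j-l}$ has weight $2br\lambda^{i+lb}$, for $0\le l<h$.
- The last input register has weight $s_*=2br\lambda^{(h+1)b}$.
- Each earlier register has $2b$ times the weight of the next register, multiplied by the diameter bound of that next register ($V$ for inputs and $1$ for bits).

Let $f(x)$ be the weighted sum of the registers. By (4), Lemma 1 applies with $g=b$ to any two configurations with equal clocks.

For unequal clocks, the label and index weights may differ between the configurations. However, the labels and index together always contribute a vector of norm at most $4brW\lambda^{hb}\le s_*/(4b)$. We may treat this vector as one last register of weight $1$ and diameter at most $s_*/(2b)$. Lemma 1 therefore applies in this case too.

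**Gain:** Let two distinct configurations read the same symbol. Let $\Delta$ and $\Delta'$ be their leading differences before and after, with $\Delta'=0$ if they merge. We claim that $\Delta'\le\lambda\Delta$.

If the clocks differ, incrementing both preserves their difference modulo the power of two $bH$. The lowest differing bit is unchanged, so $\Delta'=\Delta$.

If the clocks agree and $i<b-1$, all register differences are unchanged. Each weight is multiplied by $1$ or $\lambda$, and the claim follows.

Suppose that the clocks agree and $i=b-1$. The inputs move one register later and the labels move one register earlier. The oldest block and the oldest label are discarded. There are five possible locations for the first difference before the step.

- *An input that is kept.* The same difference leads afterwards, with smaller weight.
- *The discarded block.* All input registers agree afterwards, so $\Delta'\le s_*\le\Delta$.
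- *The discarded label.* Here $\Delta\ge2br\lambda^{hb-1}$. Afterwards only labels and the index can differ, so $\Delta'\le2brW\lambda^{(h-1)b}\le\lambda\Delta$ by (4).
- *A label that is kept.* The same difference leads afterwards, and its weight is multiplied by $\lambda$.
- *The index.* Here $\Delta\ge\lambda^{b-1}$. Afterwards only the new label and the index can differ, so $\Delta'\le2brW\le\lambda\Delta$ by (4).

This proves the claim. By Lemma 1, each symbol induces a map on the encoded configurations with Lipschitz constant at most $\lambda(b+1)/(b-1)=L$. These maps do not depend on time, since the clock is part of the configuration.

**Separation:** Distinct configurations are at distance at least $1/2$. Their diameter is at most $2s_*(2bV)^{h+1}(2b)^{\log(bH)}$. By (3), the logarithm of this quantity is

$$hb\left(\log L+\frac{\log k}{d}\right)+o(\log n)=(\kappa+o(1))\log n.$$

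Translate and scale the configurations into $[0,1]^d$, which does not change the gain. Then extend the maps as in Section 3.1. ∎

### A.5 Proof of Lemma 2: Recent Labels Almost Determine the State

Choose all values $\ell_j(q)$ independently and uniformly. Fix $j$, a word $w$, and $r$ starting states whose runs on $w$ end in distinct states. By determinism, the runs occupy distinct states at every time. The indices $j+1,\dots,j+h$ are distinct modulo $H$, so all $rh$ labels along these runs are independent.

The $r$ label sequences coincide with probability $|Z|^{-h(r-1)}\le(2n)^{-(r-1)}$. The total failure probability is at most

$$H|\Gamma|^hn^r(2n)^{-(r-1)}=2nH|\Gamma|^h2^{-r}<1.\qquad∎$$

### A.6 Proof of Theorem 3: Matching Lower Bound on Precision

**The Automaton:** Fix an integer $h\ge\alpha$. Let $N=k^\ell$ be large, and put

$$b=\left\lfloor\frac{\log N}{(h+1)d\log L}\right\rfloor,\qquad \Gamma=\Sigma^b,\qquad K=k^b=\Theta(N^{\alpha/(h+1)}).$$

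Then $K\le N$ and $L^{db}\le N^{1/(h+1)}$. Take $r,D,M$ and random permutations as in Lemma 3.

For $p\ne p'$ in $[N]$, each $\sigma_{1,u}$ sends exactly one of $p,p'$ into $\{1,\dots,\lfloor N/2\rfloor\}$ with probability at least $1/2$. With probability at least $1-N^22^{-K}$, every pair is separated in this way by some $u$. Fix permutations that have this property and satisfy Lemma 3.

The DFA uses its first $\ell$ symbols to select a *core state* $p\in[N]$ bijectively. It then reads blocks of length $b$. On completing a block $u$, it replaces $p$ by $\sigma_{j,u}(p)$, where $j$ cycles through $1,\dots,h$. It accepts exactly when it is at a block boundary and $p\le N/2$. Storing $p$, $j$ and the unfinished block, together with the initial selection tree, takes at most $2hNK$ states.

**Checkpoints:** Consider a network of gain at most $L$ and margin $\gamma$. We will show that

$$\gamma\le N^{-\kappa h/(h+1)+o(1)},\tag{5}$$

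so we may assume $\gamma\ge N^{-\kappa}$.

Call $t_i=\ell+ihb$ the $i$-th checkpoint. Every core state occurs at every checkpoint. Two strings of length $t_i$ with different core states get different acceptance decisions after some common further block. Their hidden vectors are therefore at distance at least $\gamma L^{-b}$.

A *cluster* at checkpoint $i$ is a set of $r$ strings of length $t_i$ with distinct core states. Its diameter is the diameter of its hidden vectors. Call clusters *disjoint* if their sets of core states are disjoint. Let $\rho_i$ be the least number for which there are $M$ disjoint clusters of diameter at most $\rho_i$. Then

$$\gamma L^{-b}\le\rho_i\le\sqrt d.$$

The sequence cannot halve more than $(\kappa+1)\log N+O(1)$ times in a row. So some $i=O(\log N)$ has $\rho_{i+1}\ge\rho_i/2$. Since $hb\le\log N/(d\log L)$, this uses depth at most $C\log^2N$, with $C$ independent of $h$. Put $\rho=\rho_i$.

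**Few States in Each Region:** At checkpoint $i+1$, take a maximal collection of disjoint clusters of diameter at most $\rho/4$. It has fewer than $M$ members. The set $E$ of their core states therefore satisfies $|E|\le rM\le N/D$. By maximality, a region of diameter at most $\rho/4$ contains hidden vectors of fewer than $r$ core states outside $E$.

Put $R=L^{hb}\rho$. Cover $[0,1]^d$ by a grid of $\lceil1/R\rceil^d$ cubes of side $R$. For each cube $P$, let $B_P$ consist of the core states outside $E$ that have a hidden vector at checkpoint $i+1$ in the concentric closed cube of side $3R$. Subdividing this larger cube into regions of diameter at most $\rho/4$ gives

$$|B_P|=O(rL^{hbd})=O(rN^{h/(h+1)}).$$

In particular, $|B_P|\le N/D$ for large $N$.

**Counting Images:** Take $M$ disjoint clusters of diameter at most $\rho$ at checkpoint $i$, with core sets $C_1,\dots,C_M$. Appending a word $w\in\Gamma^h$ to the $j$-th cluster gives a cluster of diameter at most $R$ with core set $\sigma_w(C_j)$. Hence $\sigma_w(C_j)\subseteq E\cup B_P$ for some $P$. At least $r/2$ of its points lie in $E$, or at least $r/2$ lie in $B_P$. Counting the members of the spread subfamily from Lemma 3 yields

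$$\frac{MK^h}{2}\le D|E|+D\sum_P|B_P|.$$

Here $D|E|\le N=o(MK^h)$, while $r$, $D$ and $N/M$ are polylogarithmic in $N$. Thus

$$\sum_P|B_P|\ge N^{1-o(1)}K^h.\tag{6}$$

On the other hand,

$$\sum_P|B_P|=O\big(rL^{hbd}(1+R^{-d})\big)=O(N+r\rho^{-d}).$$

It follows that $\rho^{-d}\ge N^{1-o(1)}K^h$. Therefore

$$\gamma^d\le L^{bd}\rho^d\le N^{\frac1{h+1}-1-\frac{\alpha h}{h+1}+o(1)}=N^{-(1+\alpha)\frac h{h+1}+o(1)},$$

which is (5).

**Passing to $n$ States:** Given $n$, take the largest $N=k^\ell$ with $2hNK\le n$. Then $N=\Theta(n^{(h+1)/(h+1+\alpha)})$, and (5) gives

$$\gamma\le n^{-\kappa h/(h+1+\alpha)+o(1)}.$$

This holds for every fixed $h\ge\alpha$. Letting $h$ grow sufficiently slowly with $n$ defines $\mathcal A_n$ and proves the theorem. ∎

### A.7 Proof of Lemma 3: Random Transitions Spread Clusters

**One Layer:** Fix a $(D',\tau)$-spread family $\mathcal F$ of at most $N^h$ sets of size $r$, where $D',\tau\ge1$. Let $(\sigma_u)_{u\in\Gamma}$ be independent uniform permutations. We claim that, with probability at least $1-N^{-2N}$, the family $(\sigma_u(C))_{C\in\mathcal F,\,u\in\Gamma}$ becomes $(gD',2\tau+g)$-spread after deleting at most $gD'(|\mathcal F|+N)$ members.

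**Witnesses Are Rare:** A *witness* consists of a nonempty set $B$ with $|B|\le N/(gD')$ and a list of $|B|$ triples $(C,u,J)$ such that

$$C\in\mathcal F,\qquad J\subseteq C,\qquad |J|=g,\qquad \sigma_u(J)\subseteq B.$$

Its size is $|B|$. A list of witnesses is *disjoint* if the sets $J\times\{u\}$, over all triples in all its witnesses, are pairwise disjoint.

For total size $s$, there are at most $(2N)^s$ choices for the sequence of sets $B$, and at most $(N^{h+1}2^r)^s$ choices for the triples. A uniform permutation sends $c$ specified distinct points into specified sets of size at most $N/g$ with probability at most

$$\frac{(N/g)^c}{N(N-1)\cdots(N-c+1)}\le(e/g)^c.$$

The inequality holds because the denominator is at least $(N!)^{c/N}\ge(N/e)^c$. The expected number of disjoint lists of total size $s$ is therefore at most

$$\left(2N^{h+2}\,2^r(e/g)^g\right)^s\le N^{-3s}$$

for large $N$, since $r/g$ is constant and $g\ge\log^2N$. Summing over $s\ge N$, we find that with probability at least $1-N^{-2N}$ every disjoint list has total size less than $N$. Assume that this event occurs.

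**Deletion:** Take a disjoint list that cannot be extended. Let $U_u$ be the union of its sets $J$ with letter $u$, so that $\sum_u|U_u|<gN$. Delete the pair $(C,u)$ if $|U_u|>N/D'$ or $|C\cap U_u|\ge\tau$.

The first condition holds for at most $gD'$ letters, and removes at most $gD'|\mathcal F|$ pairs. For the other letters, the spread property shows that the second condition removes at most $D'\sum_u|U_u|\le gD'N$ pairs.

**The Remainder Is Spread:** Suppose not. Then some $B$ with $|B|\le N/(gD')$ has more than $gD'|B|$ surviving pairs $(C,u)$ with $|\sigma_u(C)\cap B|\ge2\tau+g$. We build a new witness on $B$, one triple at a time.

Let $V_u$ be the union of the newly chosen sets $J$ with letter $u$. Until $|B|$ triples have been chosen,

$$\sum_u|V_u|\le g|B|\le N/D'.$$

So at most $gD'|B|$ pairs have $|C\cap V_u|\ge\tau$. One of our surviving pairs therefore has fewer than $\tau$ points of $C$ in $V_u$, and fewer than $\tau$ in $U_u$. Choose $J$ to consist of $g$ points of $C\cap\sigma_u^{-1}(B)$ outside both sets.

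After $|B|$ steps, we have a witness that extends the disjoint list. This contradiction proves the claim.

**Iteration:** Fix pairwise disjoint $r$-sets $C_1,\dots,C_M$. They form a $(g,g)$-spread family $\mathcal F_0$. Apply the claim to each layer in turn, making the deletions by a fixed rule. The resulting family $\mathcal F_j$ depends only on the first $j$ layers, so it is independent of the next one. For $j<h$, it has at most $MK^j\le N^h$ members.

Except with probability $hN^{-2N}$, every $\mathcal F_j$ with $j\le h$ is $(g^{j+1},(2^{j+1}-1)g)$-spread, and

$$|\mathcal F_{j+1}|\ge K|\mathcal F_j|-D(|\mathcal F_j|+N)=(1-o(1))K|\mathcal F_j|.$$

The last step uses $|\mathcal F_j|\ge M$, which holds inductively, and the fact that $D$ and $N/M$ are polylogarithmic while $K\ge N^\eta$. Thus $|\mathcal F_h|\ge MK^h/2$. Since $(2^{h+1}-1)g\le r/2$, the family $\mathcal F_h$ is $(D,r/2)$-spread.

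There are at most $N^{rM}\le N^N$ choices of $C_1,\dots,C_M$. A union bound completes the proof. ∎

### A.8 Proof of Corollary 3.1: Boundary of Bounded-Gain Simulation

**Part 1.** The exponent $\kappa$ is strictly decreasing for $L>1$ and equals $c$ at $L=L^*$. Apply Theorem 2 when $L>L^*$, and Theorem 3 when $1<L<L^*$. A network of gain at most one also has gain at most $L'$ for any $L'\in(1,L^*)$, which covers the remaining case.

**Part 2.** In Appendix A.6, the assumption $\gamma\ge N^{-\kappa}$ served only to bound the depth of the chosen checkpoint. With a fixed positive margin at all depths, a suitable checkpoint still exists and (6) holds.

At a checkpoint, different core states have different hidden vectors. Each vector lies in $O(1)$ of the enlarged cubes. By (6), the number of distinct hidden vectors is therefore at least $N^{1-o(1)}K^h$. With $N$ and $h$ chosen as at the end of Appendix A.6, this is $n^{1+\alpha-o(1)}$.

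Conversely, the hidden vectors in Theorem 2 are $n^{-\kappa-o(1)}$-separated points of $[0,1]^d$. There are at most $n^{d\kappa+o(1)}=n^{1+\alpha+o(1)}$ of them. ∎
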